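# Sharp Regret for Surrogate-Leveraged Online Adaptive Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive surrogates lower the variance that an adaptive experiment can aim for. We determine how closely this target can be approached in $T$ stages. For $\beta$-Hölder outcome models with $d$ covariates, Fan, Wang and Wei (2025) proved the regret bound $\widetilde O(\underline\pi^{\alpha-4}T^\alpha)$, where $\alpha=d/(2\beta+d)$ and $\underline\pi$ is the smaller Neyman share. We reduce the leading term to $(T/\underline\pi)^\alpha$, with no logarithmic factor. More generally, we give finite-sample upper and lower bounds for all residual standard deviations $\sigma_0,\sigma_1$. These match up to constants, apart from an additive $\log T$ when $d=2\beta$. We then show that the minimax regret is asymptotic to
$$2\kappa_{\beta,d}\,(\sigma_0+\sigma_1)^2\Big(\frac{L^2T}{\sigma_0\sigma_1}\Big)^{\alpha}\int p(x)^\alpha dx ,$$
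where $L$ is the Hölder constant, $p$ is the covariate density, and $\kappa_{\beta,d}$ is a Gaussian channel capacity per unit volume. Our designs do not need to know $\sigma_0,\sigma_1,L$ or $p$.

## 1 Introduction

An adaptive experiment uses the outcomes of earlier units to decide how later units are randomized. To estimate the average treatment effect (ATE) efficiently, it must learn two things. One is the Neyman allocation. The other is the regression adjustment in the augmented inverse probability weighting (AIPW) estimator. The regret is the total variance paid for learning them.

Fan, Wang and Wei (2025), henceforth FWW, bring surrogate outcomes into this problem. Let $\sigma_z$ be the standard deviation left in arm $z$ after adjustment for covariates and surrogates, and let $\underline\pi=(\sigma_0\wedge\sigma_1)/(\sigma_0+\sigma_1)$. Their main result, Theorem 2, bounds the expected regret of their SLOACI design. Its leading term has order
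$$\underline\pi^{\alpha-4}\,T^\alpha\log^2T,\qquad \alpha=\frac d{2\beta+d}.\tag{1}$$
The bound also contains an initialization cost that diverges as either $\sigma_z$ tends to zero. It is therefore weakest when surrogates are most informative, as two examples show.

**Example 1.** A platform has years of data on its current product and little on a new one. Its predictor is accurate under control only, so $\underline\pi$ is small. The bound (1) exceeds $T$ once $\underline\pi\le T^{-(1-\alpha)/(4-\alpha)}$.

**Example 2.** A predictor is accurate in both arms. Little noise remains, so the outcome model should be easier to learn, yet the bound of FWW grows.

We study the minimax problem for the same model, protocol and regret. *First*, we give a design whose regret adapts to every pair $(\sigma_0,\sigma_1)$, together with a finite-sample lower bound (Theorem 1). It improves (1) by a factor $\underline\pi^{2\alpha-4}\log^2T$. In Example 2 it can also lower the exponent of $T$. *Second*, we find the exact asymptotic minimax regret (Theorem 2). The formula holds for fixed variances and throughout a range in which $\underline\pi$, or both variances, vanish polynomially.

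### 1.1 Literature review

Kato et al. (2025) and Cook et al. (2024) establish asymptotic efficiency of adaptive AIPW. Regret bounds without covariates appear in Dai et al. (2023) and Neopane et al. (2025), and Chen et al. (2025) treat linear adjustment with fixed outcomes. For nonparametric models, Li et al. (2024) obtain upper bounds from assumed regression rates. Li and Simchi-Levi (2026) obtain second-order rates that are minimax up to logarithmic factors, with propensities bounded away from zero. Our concern is the leading constant and the dependence on vanishing variances. Cytrynbaum (2026) obtains faster rates by matching at allocation $1/2$. That approach needs the covariates before assignment, whereas SLOACI and our designs observe them afterwards.

Exact constants over Sobolev classes go back to Pinsker (1980). Golubev and Härdle (2000) found such a constant in the second-order risk of a partially linear model, and Xu and Liang (2010) found one for predictive density estimation. The link between cumulative risk and capacity comes from Duncan (1970), Kemperman (1974), Haussler (1997), Yang and Barron (1999), and No and Weissman (2014).

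We also borrow differencing from Yatchew (1997) and pseudo-outcome regression from the doubly robust literature (Kennedy, 2023). The fact that AIPW uses only one combination of the two outcome regressions is known; see Wu and Gagnon-Bartsch (2018).

Section 2 presents the designs, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material.

## 2 Methodology

### 2.1 Formulation of the adaptive experiment

Units are i.i.d. Unit $t$ has covariates and surrogates $W_t=(X_t,S_t(0),S_t(1))$. Its potential outcomes follow the partially linear model of FWW:
$$Y_t(z)=\mu_z(W_t)+\varepsilon_t(z),\qquad \mu_z(W_t)=m_z(X_t)+\gamma_zS_t(z),\qquad z\in\{0,1\}.$$

At Stage $t$, the experimenter uses the history $\mathcal F_{t-1}$ to choose an allocation $\pi_t\in(0,1)$ and fitted means $\hat\mu_0,\hat\mu_1$. The assignment $Z_t\sim\mathrm{Bernoulli}(\pi_t)$ is drawn independently of the unit. Then $W_t$ and $Y_t=Y_t(Z_t)$ are observed. With $g_t=(1-\pi_t)\hat\mu_1+\pi_t\hat\mu_0$, the adaptive AIPW estimator of the ATE $\tau_0$ is
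$$\hat\tau_T=\frac1T\sum_{t=1}^T\phi_t,\qquad \phi_t=\frac{Z_t-\pi_t}{\pi_t(1-\pi_t)}\{Y_t-g_t(W_t)\}.\tag{2}$$
A *design* is thus a rule for choosing the actions $a_t=(\pi_t,g_t)$. Any $g_t$ is obtained by taking $\hat\mu_0=\hat\mu_1=g_t$.

Fix $0<\beta\le1$, $K\ge2$ and $\nu\ge2$. The following conditions hold for both arms throughout.

**Condition 1.** $X$ has a continuous density $p$ on $[0,1]^d$, with $1/K\le p\le K$.

**Condition 2.** $|m_z|\le K$, $|\gamma_z|\le K$, and $|m_z(x)-m_z(x')|\le L|x-x'|^\beta$, where $L\in[1/K,K]$.

**Condition 3.** $\mathrm{var}\{S(z)\mid X\}\ge1/K$, and $\mathbb E\{S(z)^{2k}\mid X\}\le k!K^k$ for $k\ge1$.

**Condition 4.** $\mathbb E\{\varepsilon(z)\mid W\}=0$ and $\mathbb E\{\varepsilon(z)^2\mid W\}=\sigma_z^2$, with $0<\sigma_z\le K$. Also, $\mathbb E\{\varepsilon(z)^{2k}\mid X\}\le k!\,\nu^{k-1}\sigma_z^{2k}$ for $k\ge2$.

**Remark 1.** On the unit cube, the assumptions of FWW imply these conditions for large $K$. Their smooth outcome and surrogate means give $m_z=m_{Y,z}-\gamma_zm_{S,z}$, and we need only this difference to be smooth. Gaussian errors have $\nu=2$, whatever their variance. Their general sub-Gaussian condition gives $\nu\le C\sigma_{\min}^{-2}\log(2+1/\sigma_{\min})$, where $\sigma_{\min}=\sigma_0\wedge\sigma_1$; see Section S.1.

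*Notation.* We write $\sigma=\sigma_0+\sigma_1$ and $\eta=\beta/(\beta+d)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $L_2$ norm under the law of $W$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $(\beta,d,K)$. We write $a\sim b$ when $a/b\to1$.

### 2.2 The oracle problem

The loss of an action is $\ell(a_t)=\mathrm{var}(\phi_t\mid\mathcal F_{t-1})$. Put
$$\pi^*=\sigma_1/\sigma,\qquad g_\pi=(1-\pi)\mu_1+\pi\mu_0,\qquad \varsigma_*^2=\sigma^2+\mathrm{var}\{\mu_1(W)-\mu_0(W)\}.$$

**Lemma 1.** *Every action has $\mathbb E(\phi_t\mid\mathcal F_{t-1})=\tau_0$ and*
$$\ell(\pi,g)-\varsigma_*^2=\mathbb E_W\,\frac{\sigma^2(\pi-\pi^*)^2+(g-g_\pi)^2}{\pi(1-\pi)}.\tag{3}$$
*This remains true when $\pi$ is a function of $W$.*

The oracle action is therefore $(\pi^*,g_{\pi^*})$, and its loss is the benchmark $\varsigma_*^2$ of FWW.

### 2.3 A rate-optimal design

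We first define a *pilot fit* from $N$ observations $(X_i,S_i(z),Y_i)$ of one arm. If $N<4$, all estimates are zero. Otherwise put $n'=\lfloor N/2\rfloor$ and $b_N=12K\sqrt d\,N^{-\beta/d}$, and proceed in two steps.

(i) Divide $[0,1]^d$ into $\lfloor(n'/2)^{1/d}\rfloor^d$ congruent cubes. Using covariates only, select $J=\lceil n'/4\rceil$ disjoint pairs from the first $n'$ observations, each pair lying in one cube. This is possible because each cube leaves at most one point unpaired. Let $\mathbf y,\mathbf s\in\mathbb R^J$ hold the within-pair differences of $Y$ and $S(z)$, divided by $\sqrt{2J}$. Set
$$\hat\gamma\in\arg\min_{|\gamma|\le K}|\mathbf y-\gamma\mathbf s|,\qquad \hat\sigma=K\wedge(|\mathbf y-\hat\gamma\mathbf s|-b_N)_+ .$$

(ii) On the next $n'$ observations, regress $Y-\hat\gamma S(z)$ on $X$ by $k$ nearest neighbors, with $k=n'\wedge(1+\lfloor\hat\sigma^{2\alpha}n'^{\,1-\alpha}\rfloor)$. Truncate the fit to $[-K,K]$ to obtain $\hat m$, and put $\hat\mu(W)=\hat m(X)+\hat\gamma S(z)$.

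Even a noiseless arm needs enough units to learn its regression function. We therefore replace clipping by adding the following quantity to both estimated standard deviations:
$$\zeta_n(u)=n^{-\beta/d}+(u/n)^\eta .$$

> **Algorithm 1.** Input: $\beta,K$.
>
> 1. Batch $j\ge0$ consists of Stages $2^j\le t<2^{j+1}$. Play $(1/2,0)$ in batch 0.
> 2. After batch $j$, of size $n=2^j$, apply the pilot fit to each arm's data from that batch.
> 3. Set $\hat s_z=\hat\sigma_z+\zeta_n(\hat\sigma_0+\hat\sigma_1)$ and $q_z=\hat s_z/(\hat s_0+\hat s_1)$.
> 4. Throughout batch $j+1$, play $\pi_t=q_1$ and $g_t=\sum_z(1-q_z)\hat\mu_z$.

### 2.4 A refinement attaining the exact constant

For a subset $\mathcal A$ of a Hilbert space, define
$$\mathrm{Cap}(\mathcal A)=\sup I(F;F+\xi).$$
Here $I$ is mutual information in nats, $\xi$ is independent standard Gaussian white noise, and $F$ ranges over random elements of $\mathcal A$ with finite support. Let $Q_R=[0,R]^d$, write $\|\cdot\|_R$ for the norm of $L_2(Q_R)$, and put
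$$\mathcal H_R=\{F:Q_R\to\mathbb R:\ F(0)=0,\ |F(x)-F(x')|\le|x-x'|^\beta\}.$$

Fix $\epsilon\in(0,1/8)$. The refinement uses two constants $R$ and $\delta$, with $R/\delta$ an integer. They depend only on $(\epsilon,\beta,d,K)$ and are chosen in Section S.4.1. Divide $Q_R$ into *cells* of side $\delta$. Let $P$ be the orthogonal projection onto the space $\mathcal V$ of mean-zero functions that are constant on cells.

Let $\Gamma$ be the set of integer powers of $1+\epsilon$ in $[1/(2K),2K]$. For each $(L',\lambda')\in\Gamma^2$, take a capacity-achieving prior on $P(L'\mathcal H_R)$ for the channel $\theta\mapsto\sqrt{\lambda'}\theta+\xi$ in $\mathcal V$. Let $\Pi$ be the average of these priors, and define
$$\psi_u(y)=\mathbb E_{\theta\sim\Pi}(\theta\mid\theta+u^{-1/2}\xi=y).$$
These finite-dimensional maps do not depend on $T$.

> **Algorithm 2.** Input: $\beta,K,T,\epsilon$, with $\epsilon T\ge8$.
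>
> 1. Let $n$ be the power of two in $(\epsilon T/2,\epsilon T]$. Run Algorithm 1 through Stage $4n-1$. Keep the allocation and pilot fits in force at Stage $2n$ until the end.
> 2. With $\hat f=\sum_z(1-q_z)\hat m_z$, form for $i\ge2n$ the pseudo-outcomes
> $$U_i=\hat f(X_i)+\frac{1-q_{Z_i}}{q_{Z_i}}\{Y_i-\hat\mu_{Z_i}(W_i)\}.$$
> 3. Take the largest $h\le(\hat s_0\hat s_1/T)^{1/(2\beta+d)}$ for which $1/(Rh)$ is an integer. Tile $[0,1]^d$ by *blocks* $B=x_B+hQ_R$, each divided into cells of side $h\delta$.
> 4. At Stage $t\ge4n$, use observations $2n,\dots,t-1$. In each block, let $k$ be the smallest cell count and put $u=k/\{T(h\delta)^d\}$. If $u\notin[\epsilon/(2K),2K]$, set $\tilde f_t=\hat f$ on the block. Otherwise let $G$ be the step function on $Q_R$ whose value on each cell is $h^{-\beta}$ times the mean of that cell's first $k$ pseudo-outcomes. Set
> $$\tilde f_t(x_B+hy)=h^\beta\{\mathrm{ave}(G)+\psi_u(PG)(y)\},$$
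> truncated to $[-K,K]$, where $\mathrm{ave}$ is the average over $Q_R$.
> 5. Play $\pi_t=q_1$ and $g_t(W)=\tilde f_t(X)+\sum_z(1-q_z)\hat\gamma_zS(z)$.

The pseudo-outcomes pool the two arms into a single regression. At the Neyman allocation their noise variance is $\sigma_0\sigma_1$, up to pilot errors. This is also the inverse Fisher information for a common shift of both arms, which explains why the upper and lower bounds meet.

## 3 Theoretical investigation

### 3.1 The regret function

As in FWW, the regret is $\mathcal R_T=\sum_{t\le T}\{\ell(a_t)-\varsigma_*^2\}$. By Lemma 1, $\hat\tau_T$ is unbiased and
$$\mathbb E\mathcal R_T=T^2\,\mathrm{var}(\hat\tau_T)-T\varsigma_*^2.$$
Let $\mathcal P$ be the set of laws satisfying Conditions 1–4 with given $(p,L,\sigma_0,\sigma_1)$. The minimax regret is
$$\mathcal R_T^*=\inf_{\text{designs}}\ \sup_{\mathcal P}\ \mathbb E\mathcal R_T .$$
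It is governed by three quantities:
$$\Delta_T=\sigma^2\Big(\frac T{\sigma_0\sigma_1}\Big)^{\alpha},\qquad \Delta_T'=\sigma^{1+\eta}T^{1-\eta},\qquad \Delta_T''=\sum_{t=1}^Tt^{-2\beta/d}.$$
They correspond to noise that matters in both arms, in one arm, and in neither arm.

### 3.2 Non-asymptotic properties

**Theorem 1.** *For all $T\ge1$ and $\sigma_0,\sigma_1\in(0,K]$:*

*(i) Under every law in $\mathcal P$, Algorithm 1 satisfies*
$$\mathbb E\mathcal R_T\le C\{(\Delta_T\wedge\Delta_T')+\Delta_T''+\nu^{1/\alpha}\}.$$

*(ii) The minimax regret satisfies*
$$\mathcal R_T^*\ge c\{(\Delta_T\wedge\Delta_T')+T^{1-2\beta/d}+1\}.$$

For bounded $\nu$ and $d\ne2\beta$, the bounds agree up to constants for every horizon and every pair of variances. For $d=2\beta$, the upper bound has an additional additive $\log T$.

### 3.3 The exact constant

**Proposition 1.** *The limit $\kappa_{\beta,d}=\lim_{R\to\infty}R^{-d}\,\mathrm{Cap}(\mathcal H_R)$ exists and lies in $(0,\infty)$.*

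**Theorem 2.** *Fix $\beta,d,K,\nu,L$ and $p$. Let $\sigma_0,\sigma_1$ depend on $T$ in any way such that*
$$\Delta_T''=o(\Delta_T)\quad\text{and}\quad\Delta_T=o(\Delta_T').\tag{4}$$
*Then, as $T\to\infty$,*
$$\mathcal R_T^*\ \sim\ 2\kappa_{\beta,d}\,(\sigma_0+\sigma_1)^2\Big(\frac{L^2T}{\sigma_0\sigma_1}\Big)^{\alpha}\int_{[0,1]^d}p(x)^\alpha dx.\tag{5}$$
*Uniformly over $\mathcal P$, the expected regret of Algorithm 2 is at most $1+C\epsilon^\alpha+o(1)$ times the right-hand side.*

Condition (4) says that $\Delta_T$ is strictly the governing term in Theorem 1. It always holds for fixed variances. When $\sigma\asymp1$, it is equivalent to $\underline\pi T^{\eta}\to\infty$.

Both lower bounds remain valid if the design knows $\sigma_z$, $\gamma_z$ and the law of $W$. Learning these quantities therefore costs nothing at leading order. The lower bounds also cover allocations $\pi_t$ that depend on $W_t$.

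### 3.4 The role of surrogates in the regret

In the notation of FWW, $\sigma_z^2=(1-\rho_z^2)\sigma_{Y,z}^2$, where $\rho_z$ is the conditional correlation between outcome and surrogate. Hold $L$, $\nu$ and the $\sigma_{Y,z}$ fixed.

If $\rho_0^2=\rho_1^2=\rho^2$, the right-hand side of (5) is proportional to $(1-\rho^2)^{2\beta/(2\beta+d)}$. Good surrogates thus lower both the target variance and the cost of reaching it. When $1-\rho^2=T^{-a}$, the regret is $O(T^{\alpha-a(1-\alpha)}+\Delta_T'')$.

A surrogate for only one arm behaves differently, because $\partial\log\Delta_T/\partial\log\sigma_z=2\sigma_z/\sigma-\alpha$. Improving the surrogate of arm $z$ lowers the leading regret precisely when that arm's Neyman share exceeds $\alpha/2$.

### 3.5 Comparison with existing results

| | FWW, Theorem 2 | This paper |
|---|---|---|
| Leading term when $\sigma\asymp1$ | $\underline\pi^{\alpha-4}T^\alpha\log^2T$ | at most $\underline\pi^{-\alpha}T^\alpha$ |
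| Additive cost | at least $c(\sigma_{\min}^{-2}\log T)^{(2\beta+d)/\beta}$ | $\nu^{(2\beta+d)/d}$ |
| Gaussian errors, $\sigma\to0$ | bound diverges | bound falls to $O(\Delta_T'')$ |
| Almost surely bounded loss | assumed | not assumed |
| Tuning uses $\sigma_0,\sigma_1$ | yes | no |
| Lower bound | none | finite-sample rate and exact constant |

Our additive cost is constant for Gaussian errors. Under the general tail condition of FWW, Remark 1 and $\beta\le d$ show that it is at most a constant multiple of theirs when $\sigma_{\min}\ge1/T$. For smaller $\sigma_{\min}$, their bound is already at least of order $T$.

## 4 Discussion

Three questions remain. *First*, our designs use $\beta$ and the crude bound $K$, and we have not addressed adaptation to $\beta$. *Second*, we have no closed form for $\kappa_{\beta,d}$ or for the prior $\Pi$. Algorithm 1 is elementary to implement, while Algorithm 2 serves to identify the attainable limit. *Third*, the lower bounds concern estimators of the form (2), for which FWW define regret. They do not cover cross-fitted estimators, or unadjusted estimators under covariate balancing.

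# Supplementary Material

By symmetry, we assume $\sigma_1\le\sigma_0$. We write $v=\sigma_0\sigma_1$ and $\kappa=\kappa_{\beta,d}$.

## S.1 Preliminaries

**Proof of Lemma 1.** Put $H=(Z-\pi)/\{\pi(1-\pi)\}$. For either value of $Z$, we have $H(\mu_Z-g_\pi)=\mu_1-\mu_0$. Hence
$$\phi=(\mu_1-\mu_0)+H\varepsilon(Z)+H(g_\pi-g).$$
Given $W$, the last two terms are centered and uncorrelated. Their variances are
$$\frac{\sigma_1^2}\pi+\frac{\sigma_0^2}{1-\pi}=\sigma^2+\frac{\sigma^2(\pi-\pi^*)^2}{\pi(1-\pi)}\qquad\text{and}\qquad\frac{(g-g_\pi)^2}{\pi(1-\pi)}.\qquad\square$$

**The bound in Remark 1.** Conditional sub-Gaussianity with a fixed variance proxy gives, on splitting at $\varepsilon(z)^2=w$,
$$\mathbb E\{\varepsilon(z)^{2k}\mid X\}\le w^{k-1}\sigma_z^2+k!\,C^ke^{-cw}.$$
Taking $w$ to be a large multiple of $\log(2+1/\sigma_z)$ gives the stated $\nu$.

**Scales.** For a sample size $n\ge1$, define
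$$\zeta=\zeta_n(\sigma),\quad s_z=\sigma_z+\zeta,\quad s=s_0+s_1,\quad D=\Big(\frac n{s_0s_1}\Big)^\alpha,\quad r=\Big(\frac{s_0s_1}n\Big)^{1-\alpha}=\frac{s_0s_1D}n .$$
Each changes by a bounded factor when $n$ is doubled. The exponents satisfy
$$(1-\eta)\beta/d=\eta,\qquad(1+\eta)\alpha=1-\eta,\qquad(1+1/\eta)(1-\alpha)=2.$$

If $\sigma\le n^{-\beta/d}$, then $s_0\asymp s_1\asymp\zeta\asymp n^{-\beta/d}$ and $\Delta_n'\le n^{1-2\beta/d}$. Otherwise $s_0\asymp\sigma$, $\zeta\asymp(\sigma/n)^\eta$, and $\Delta_n\wedge\Delta_n'\ge cn^{1-2\beta/d}$. In both cases, substitution gives
$$\zeta\asymp(s/n)^\eta,\qquad r\asymp\zeta^2(s_1/\zeta)^{1-\alpha},\qquad s^2D\asymp(\Delta_n\wedge\Delta_n')+n^{1-2\beta/d}.\tag{S.1}$$
In particular, $c\zeta^2\le r\le Cs_1^2$.

We also have $\Delta_T/\Delta_T'\asymp\{(\sigma/T)^\eta/\sigma_1\}^\alpha$. Thus (4) implies $\sigma T^{\beta/d}\to\infty$ and $\zeta_T(\sigma)=o(\sigma_1)$. If $n\le T$ and $n/T$ is bounded away from zero, it follows that
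$$s_z\sim\sigma_z,\qquad\zeta^2=o(r),\qquad r=o(\sigma_1^2),\qquad D\to\infty.\tag{S.2}$$

## S.2 Proof of Theorem 1

### S.2.1 The pilot fit

**Lemma S.1.** *Apply the pilot fit to $N$ i.i.d. observations of arm $z$. There is an event $G$, with $\mathbb P(G^c)\le Ce^{-cN/\nu}$, such that:*

*(a) $\sigma_z/2-3b_N\le\hat\sigma\le2\sigma_z$ on $G$;*

*(b) $\mathbb E[\{(\hat\sigma-\sigma_z)^2+(\hat\gamma-\gamma_z)^2\}1_G]\le C(\nu\sigma_z^2/N+N^{-2\beta/d})$;*

*(c) $\mathbb E[\|\hat m-m_z\|^21_G]\le C\{(\sigma_z^2/N)^{1-\alpha}+N^{-2\beta/d}\}$.*

*Proof.* For $N<4$, take $G=\emptyset$. Otherwise the cubes have side at most $12N^{-1/d}$. Hence $\mathbf y=\gamma_z\mathbf s+\mathbf e+\mathbf b$, where $\mathbf e$ holds the scaled error differences and $|\mathbf b|\le b_N$.

Let $a$ be the length of the projection of $\mathbf e$ onto the span of $\mathbf s$. Projection onto the segment $\{\gamma\mathbf s:|\gamma|\le K\}$ is a contraction, and the segment contains $\gamma_z\mathbf s$. Therefore
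$$|\hat\gamma-\gamma_z|\,|\mathbf s|\le a+b_N,\qquad|\mathbf e|-a-2b_N\le|\mathbf y-\hat\gamma\mathbf s|\le|\mathbf e|+b_N.\tag{S.3}$$

Given the covariates, each of $|\mathbf s|^2$, $|\mathbf e|^2$ and $\langle\mathbf s,\mathbf e\rangle$ is an average of $J$ independent terms. The means of these terms are, respectively, at least $1/K$, equal to $\sigma_z^2$, and zero. By Conditions 3–4 and Cauchy–Schwarz, their $k$th absolute moments are at most $k!C^k$, $k!C^k\nu^{k-1}\sigma_z^{2k}$ and $k!(C\sqrt\nu\,\sigma_z)^k$. Bernstein's inequality gives the stated probability bound for
$$G=\Big\{|\mathbf s|^2\ge\frac1{2K},\quad\big||\mathbf e|-\sigma_z\big|\le\frac{\sigma_z}4,\quad|\langle\mathbf s,\mathbf e\rangle|\le\frac{\sigma_z}{4\sqrt{2K}}\Big\}.$$
On $G$ we have $a\le\sigma_z/4$, so (S.3) gives (a).

Given the $W_i$, the vector $\mathbf e$ is centered with covariance $\sigma_z^2/J$ times the identity. Hence $\mathbb Ea^2\le\sigma_z^2/J$. Also,
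$$\mathbb E(|\mathbf e|-\sigma_z)^2\le\sigma_z^{-2}\,\mathbb E(|\mathbf e|^2-\sigma_z^2)^2\le C\nu\sigma_z^2/J.$$
With (S.3), this proves (b). The bound for $\hat\gamma$ holds without the factor $\nu$.

For (c), condition on the first half of the sample, which determines $G$, $k$ and $\hat\gamma$. Let $\rho_k$ be the distance from $x$ to its $k$th neighbor. The mean squared error at $x$ is at most
$$3\{L^2\mathbb E\rho_k^{2\beta}+\sigma_z^2/k+K(\hat\gamma-\gamma_z)^2\}.$$
The probability content of the ball of radius $\rho_k$ about $x$ is at least $c\rho_k^d$. It has the $\mathrm{Beta}(k,n'-k+1)$ law, whose second moment is at most $2(k/n')^2$. Since $2\beta/d\le2$, Jensen's inequality gives $\mathbb E\rho_k^{2\beta}\le C(k/N)^{2\beta/d}$. By (a), $k\asymp(\sigma_z+N^{-\beta/d})^{2\alpha}N^{1-\alpha}$ on $G$. Substituting and integrating over $x$ proves (c). $\square$

### S.2.2 Good event

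Consider the estimates computed from batch $j\ge2$, with scales evaluated at $n=2^j$. Define
$$\chi_1=\sigma^2(q_1-\pi^*)^2+\sum_z(1-q_z)^2(\hat\gamma_z-\gamma_z)^2,\qquad\chi_2=\sum_z(1-q_z)^2\|\hat m_z-m_z\|^2 .$$

**Lemma S.2.** *We always have $q_z\ge cn^{-\eta}$. There is an event $\mathcal E\in\mathcal F_{2n-1}$, with $\mathbb P(\mathcal E^c)\le C\exp(-cn^{1-\eta}/\nu)$, on which $\hat s_z\asymp s_z$. Moreover,*
$$\mathbb E[\chi_11_{\mathcal E}]\le C(\nu r/D+\zeta^2),\qquad\mathbb E[\chi_21_{\mathcal E}]\le Cr,$$
$$\mathbb E[(\hat s_z-\sigma_z)^21_{\mathcal E}]\le C(\nu\sigma_z^2n^{\eta-1}+\zeta^2).$$

*Proof.* Put $\hat\zeta=\zeta_n(\hat\sigma_0+\hat\sigma_1)$ and $\hat s=\hat s_0+\hat s_1\le C$. The first relation in (S.1) also holds for these quantities, so
$$q_z\ge\hat\zeta/\hat s\asymp\hat s^{\,\eta-1}n^{-\eta}\ge cn^{-\eta}.\tag{S.4}$$

Let $N_z$ count the units of arm $z$ in batch $j$. Given the past and the batch's assignments, each arm supplies an i.i.d. sample. Let $A_j$ be the event that both $N_z$ are at least half their conditional means and both events of Lemma S.1 occur. Chernoff's inequality and (S.4) give $\mathbb P(A_j^c)\le C\exp(-cn^{1-\eta}/\nu)$.

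We claim that $\hat s_z\asymp s_z$ on $A_{j-1}\cap A_j$. On $A_{j-1}$, the value of $\hat s$ from the previous batch is at most $Cs$. By (S.4), both $N_z$ are then at least $c(n/s)^{1-\eta}$ on $A_j$. Consequently,
$$N_z^{-\beta/d}\le C\zeta,\qquad\sigma_z/2-C_1\zeta\le\hat\sigma_z\le2\sigma_z\tag{S.5}$$
for a constant $C_1$. This gives $\hat\zeta\le2\zeta$ and $\hat s_z\le2s_z$.

If $\sigma\ge8C_1\zeta$, then $\hat\sigma_0+\hat\sigma_1\ge\sigma/4$, so $\hat\zeta\ge\zeta/4$. Otherwise $s\le C\zeta$, and (S.1) gives $\zeta\le Cn^{-\beta/d}\le C\hat\zeta$. In either case $s_z\le2\hat\sigma_z+C\zeta\le C\hat s_z$. This proves the claim.

Take $\mathcal E=A_{j-2}\cap A_{j-1}\cap A_j$, and apply the claim to batches $j-1$ and $j$. On $\mathcal E$ we obtain $N_z\ge cns_z/s$ and $1-q_z\asymp s_{1-z}/s$. In particular,
$$(s_{1-z}/s)^2\,\sigma_z^2/N_z\le Cs_0s_1/n=Cr/D.$$
Since $s_{1-z}/s\le1$, we also have $(s_{1-z}/s)^2(\sigma_z^2/N_z)^{1-\alpha}\le Cr$. Finally, $q_1\hat s_0=q_0\hat s_1$ implies
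$$\sigma(q_1-\pi^*)=q_1(\sigma_0-\hat s_0)-q_0(\sigma_1-\hat s_1),$$
and $|\hat s_z-\sigma_z|\le|\hat\sigma_z-\sigma_z|+2\zeta$. The three moment bounds now follow from (S.5) and Lemma S.1(b)–(c), applied conditionally on the past and the assignments. $\square$

### S.2.3 Upper bound

The first three batches cost at most $C$. For $j\ge2$, (3) bounds the excess loss in batch $j+1$ by $C(\chi_1+\chi_2)s^2/(s_0s_1)$ on $\mathcal E$. Because the fits are truncated, it is also always at most $Cn^\eta$. By Lemma S.2, the expected regret of this batch is at most
$$C\{s^2D+\nu s^2+n^{1+\eta}\exp(-cn^{1-\eta}/\nu)\}.$$

Sum over $n=2^j\le T$. By (S.1), the first terms sum to at most $C\{(\Delta_T\wedge\Delta_T')+\Delta_T''\}$. The third terms sum to at most $C\nu^{(1+\eta)/(1-\eta)}=C\nu^{1/\alpha}$. The second terms sum to at most $C\nu(1+\sigma^2\log T)$.

Young's inequality gives $\nu\log T\le\nu^{1/\alpha}+CT^\alpha$. Since $\sigma\le2K$, we also have $\sigma^2T^\alpha\le C(\Delta_T\wedge\Delta_T')$. This proves part (i).

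### S.2.4 Lower bound

The following setup serves both theorems. Fix the law of $W$ and the $\gamma_z$, take independent Gaussian errors, and set $m_0=m_1=f$. Give $f$ a finitely supported prior. Allow $\pi_t$ to depend on $W_t$, and include any auxiliary randomness in $\mathcal F_0$.

Put $e_t=\mathrm{var}\{f(X_t)\mid\mathcal F_{t-1},W_t\}$. Since $g_\pi-f$ is known, (3) shows that the Bayes regret $\bar{\mathcal R}$ satisfies
$$\bar{\mathcal R}\ge\sum_{t\le T}\mathbb E\,\frac{\sigma^2(\pi_t-\pi^*)^2+e_t}{\pi_t(1-\pi_t)}.\tag{S.6}$$
Given the past, $(W_t,Z_t)$ is independent of $f$. The chain rule and the Gaussian maximum entropy bound therefore give
$$I(f;\mathcal F_n)=\sum_{t\le n}I(f;Y_t\mid\mathcal F_{t-1},W_t,Z_t)\le\sum_{t\le n}\mathbb E\frac{e_t}{2\sigma_{Z_t}^2}.\tag{S.7}$$

The uniform prior on the two constants $\pm1$ gives $\bar{\mathcal R}\ge4$ from Stage 1 alone. This also handles bounded $T$. By (S.1), it remains to prove $\mathcal R_T^*\ge cs^2D$ for large $T$, with scales evaluated at $T$.

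Divide the unit cube into $M=\lceil D^{1/d}\rceil^d\asymp D$ congruent cubes. On each cube $Q$, put $f=\pm(2K)^{-1}\mathrm{dist}(\cdot,\partial Q)^\beta$, with independent fair signs. Then $f$ satisfies Condition 2 and $f^2\le Cr$.

An observation of arm $z$ depends on only one sign. It thus carries information at most $\min(\log2,Cr/\sigma_z^2)\le Cr/s_z^2$, where we used $r\ge c\zeta^2$. Let $n=\lfloor c_0T\rfloor\ge1$ for a small constant $c_0$, and put $\bar\pi=n^{-1}\sum_{t\le n}\mathbb E\pi_t$.

*Case 1: $\bar\pi>4s_1/s_0$.* Then $s_0>4\zeta$, so $\sigma\ge3s_0/4$. Also $\pi^*\le s_1/s_0<\bar\pi/4$. By (S.6) and convexity,
$$\bar{\mathcal R}\ge n\sigma^2(\bar\pi-\pi^*)^2/\bar\pi\ge cns_0s_1\ge cnrs_0/s_1.$$

*Case 2: $\bar\pi\le4s_1/s_0$.* For small $c_0$,
$$I(f;\mathcal F_n)\le Cnr(\bar\pi/s_1^2+1/s_0^2)\le Cc_0D\le\tfrac12M\log2 .$$
At each $t\le n$, the expected posterior entropies of the $M$ signs therefore sum to at least $\frac12M\log2$. The entropy of a sign is at most a constant times its standard deviation. Together with $p\ge1/K$, this gives $\mathbb E\sqrt{e_t}\ge c\sqrt r$. By (S.6) and Cauchy–Schwarz,
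$$\bar{\mathcal R}\ge\sum_{t\le n}\mathbb E\frac{e_t}{\pi_t}\ge\frac{(\sum_{t\le n}\mathbb E\sqrt{e_t})^2}{n\bar\pi}\ge cnrs_0/s_1 .$$

Since $Trs_0/s_1=s_0^2D$, part (ii) follows. $\square$

## S.3 Proof of Proposition 1

Let
$$\mathcal H_R^\circ=\{F\in\mathcal H_R:\ |F|\le\tfrac12\mathrm{dist}(\cdot,\partial Q_R)^\beta\}.$$
Write $\mathcal C(R)$ and $\mathcal C^\circ(R)$ for the capacities of $\mathcal H_R$ and $\mathcal H_R^\circ$.

Translates of members of $\mathcal H_R^\circ$ on disjoint cubes, extended by zero, glue to a function with Hölder constant 1. Indeed, for $x,x'$ not in a common cube, both values have absolute value at most $|x-x'|^\beta/2$. Independent inputs on the cubes then give
$$\mathcal C^\circ(R')\ge\lfloor R'/R\rfloor^d\,\mathcal C^\circ(R).$$
Hence $R^{-d}\mathcal C^\circ(R)$ converges to its supremum $\kappa>0$. We show that $\kappa$ is finite and that $R^{-d}\mathcal C(R)$ has the same limit.

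Let $F\in\mathcal H_R$ have finite support, and put $Y=F+\xi$. Cut $Q_R$ into cubes of side $w\ge1$. Let $V=(V_i)$ list the integer parts of $F$ at their lower corners. The entry at the origin is zero, and neighboring entries differ by at most $w^\beta+1$. Coding along a spanning tree gives
$$H(V)\le(R/w)^d\log(2w^\beta+3).$$
Moreover, $I(F;Y)\le H(V)+I(F;Y\mid V)$.

On cube $i$ we have $|F-V_i|\le b:=1+(\sqrt d\,w)^\beta$. Given $V$, the restriction of $Y$ to a union of cubes therefore carries information at most $b^2/2$ times its volume. Taking $w\in[1,2]$ shows $\mathcal C(R)\le CR^d$ for $R\ge1$, so $\kappa<\infty$.

Now fix $A>0$ and condition on $V$. For a shift $a\in[0,A]$, fold and truncate $F$ to obtain
$$F^\circ=\min\{\mathrm{dist}(F+a,2A\mathbb Z),\ \tfrac12\mathrm{dist}(\cdot,\partial Q_R)^\beta\}\in\mathcal H_R^\circ .$$
Call cube $i$ *good* if it is at distance at least $(2A)^{1/\beta}$ from $\partial Q_R$ and $[V_i+a-b,V_i+a+b]$ avoids $A\mathbb Z$. Averaging over $a$ yields a shift, depending only on $V$, for which the other cubes have total volume at most
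$$R^d\big[2b/A+2d\{(2A)^{1/\beta}+w\}/R\big].$$

On each good cube, $F^\circ=\pm F+\text{constant}$, with the sign and constant determined by $V$. Observing $Y$ on the good cubes is thus equivalent to observing $F^\circ$ in white noise there. This carries information at most $\mathcal C^\circ(R)$.

The two restrictions of $Y$ are independent given $F$, so their joint information is at most the sum of the two bounds. Hence
$$0\le\frac{\mathcal C(R)-\mathcal C^\circ(R)}{R^d}\le\frac{\log(2w^\beta+3)}{w^d}+b^2\Big[\frac bA+\frac{d\{(2A)^{1/\beta}+w\}}R\Big].$$
The right-hand side tends to zero for $w\asymp R^{1/8}$ and $A=R^{\beta/2}$. $\square$

Dilating the domain gives $\mathrm{Cap}(a\mathcal H_R)=\mathcal C(Ra^{2/(2\beta+d)})$, and likewise for $\mathcal H_R^\circ$. Thus, for each $a>0$,
$$\mathrm{Cap}(a\mathcal H_R)\sim\mathrm{Cap}(a\mathcal H_R^\circ)\sim\kappa R^da^{2\alpha}\qquad(R\to\infty).\tag{S.8}$$

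## S.4 Proof of Theorem 2

Limits are taken as $T\to\infty$ with $\epsilon,R,\delta$ fixed. The $O$ and $o$ terms are uniform over laws in $\mathcal P$, blocks and stages.

### S.4.1 Upper bound

**Step 1: the local Gaussian risk.** Put $\varrho(u,\theta)=\mathbb E\|\psi_u(\theta+u^{-1/2}\xi)-\theta\|_R^2$. We use two known facts.

First, a compact subset $\Theta$ of a Euclidean space has a capacity-achieving prior $\Pi_\Theta$, and
$$\mathrm{KL}\Big(N(\theta,\mathrm{Id})\,\Big\|\int N(\theta',\mathrm{Id})\,d\Pi_\Theta(\theta')\Big)\le\mathrm{Cap}(\Theta)\quad\text{for all }\theta\in\Theta$$
(Kemperman, 1974; Haussler, 1997). Second, for a compactly supported prior $\Pi$,
$$\frac12\int_0^\lambda\varrho(u,\theta)\,du=\mathrm{KL}\Big(N(\sqrt\lambda\theta,\mathrm{Id})\,\Big\|\int N(\sqrt\lambda\theta',\mathrm{Id})\,d\Pi(\theta')\Big).$$
This is the identity of Verdú (2010) for a point-mass input.

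Let $L,\lambda\in[1/K,K]$ and $\theta\in P(L\mathcal H_R)$. Round $L,\lambda$ up to $L',\lambda'\in\Gamma$. The prior $\Pi$ dominates $|\Gamma|^{-2}$ times each of its components, and projection cannot increase capacity. Hence
$$\frac12\int_0^\lambda\varrho(u,\theta)\,du\le2\log|\Gamma|+\mathrm{Cap}(\sqrt{\lambda'}L'\mathcal H_R).$$
By (S.8), we can choose $R$, independently of $\delta$, so that for all such $L,\lambda,\theta$,
$$\log(1/\epsilon)+\int_0^\lambda\varrho(u,\theta)\,du\le2(1+\epsilon)^4\kappa R^d(L^2\lambda)^\alpha.\tag{S.9}$$

The Jacobian of $\psi_u$ is $u$ times the posterior covariance. For $u\le2K$, the map $\psi_u$ is therefore bounded and Lipschitz, with a constant $C_R$ that does not depend on $\delta$.

**Step 2: reduction to regression.** By Theorem 1 and (4), the stages before $4n$ cost at most $\{C\epsilon^\alpha+o(1)\}\Delta_T$.

Take $\mathcal E$ from Lemma S.2, with scales evaluated at $n$. Later losses are always at most $Cn^\eta$, so $\mathcal E^c$ contributes $o(1)$. By (S.2) and the last bound of that lemma, there is an $\mathcal F_{2n-1}$-measurable event $\mathcal E'\subset\mathcal E$, of probability $1-o(1)$, on which $\hat s_z/\sigma_z\to1$ uniformly.

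Put $\tilde v=\sum_z(1-q_z)^2\sigma_z^2/q_z$. On $\mathcal E'$,
$$q_z\sim\sigma_z/\sigma,\qquad q_0q_1\sim v/\sigma^2,\qquad\tilde v\sim v,\qquad Th^{2\beta+d}\sim v.\tag{S.10}$$
On $\mathcal E$, these relations hold with $\asymp$ for large $T$. In particular, $h\to0$, and (S.2) gives
$$\underline\pi\,Th^d\asymp\sigma_1^2/h^{2\beta}\to\infty.\tag{S.11}$$

The function $f=\sum_z(1-q_z)m_z$ is bounded by $K$ and has Hölder constant at most $L$. By (3), for $t\ge4n$,
$$\ell(a_t)-\varsigma_*^2\le\frac{(1+\epsilon)\|\tilde f_t-f\|^2+C\chi_1/\epsilon}{q_0q_1}.\tag{S.12}$$
Call a part of the numerator *negligible* if its expectation on $\mathcal E$ is $o(r)$. Such a part costs $o(\Delta_T)$ in total. By Lemma S.2 and (S.2), both $\chi_1$ and $o(1)\chi_2$ are negligible.

**Step 3: the pseudo-outcomes.** Condition on $\mathcal F_{2n-1}$ and work on $\mathcal E$. The later observations are i.i.d. Write
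$$U_i=f(X_i)+\xi_i+\omega_i,\qquad\xi_i=\frac{1-q_{Z_i}}{q_{Z_i}}\,\varepsilon_i(Z_i),$$
where $\omega_i$ collects the pilot errors. Given $X_i$, the noise $\xi_i$ has mean zero, variance $\tilde v$, and fourth moment $O(v^2/\underline\pi)$.

The errors of $\hat m_z$ cancel in the conditional mean of $\omega_i$:
$$\mathbb E(\omega_i\mid X_i)=-\sum_z(1-q_z)(\hat\gamma_z-\gamma_z)\,\mathbb E\{S_i(z)\mid X_i\}.$$
Its square is at most $C\chi_1$. Also $\mathbb E\omega_i^2\le C(\chi_1+\chi_2)/\underline\pi$.

At Stage $t$ there are $m=t-2n\in(\epsilon T,T]$ pseudo-outcomes. Uniform continuity of $p$, (S.11) and Chebyshev's inequality show that, in each block,
$$u-p(x_B)\,m/T\to0\quad\text{in probability}.\tag{S.13}$$
Each block therefore falls back on $\hat f$ with conditional probability $o(1)$. Since $\|\hat f-f\|^2\le2\chi_2$, these blocks make a negligible contribution.

For the other blocks, condition further on the cell containing each observation. Then $k$ is fixed and $\underline\pi k\to\infty$. The mean $\bar\omega$ of the first $k$ values in a cell satisfies
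$$\mathbb E\bar\omega^2\le C\chi_1+k^{-1}\mathbb E(\omega^2\mid X\in\text{cell}).$$
Weighting by cell probabilities and summing gives at most $C\chi_1+o(1)(\chi_1+\chi_2)$. This is negligible.

**Step 4: the error in one block.** Put $F(y)=h^{-\beta}f(x_B+hy)$ and $\theta=PF\in P(L\mathcal H_R)$. Then
$$G=F+F'+\Xi+\Omega,$$
where $|F'|\le C\delta^\beta$, and $\Xi,\Omega$ are $h^{-\beta}$ times the cell means of $\xi_i,\omega_i$. We also have $|F-\mathrm{ave}(F)-PF|\le C\delta^\beta$. Constants are orthogonal to $\mathcal V$, so the Lipschitz bound gives
$$\|\mathrm{ave}(G)+\psi_u(PG)-F\|_R^2\le(1+\epsilon)M_B+C_R\epsilon^{-1}(\delta^{2\beta}+\|\Omega\|_R^2),$$
where
$$M_B=\|\mathrm{ave}(\Xi)\|_R^2+\|\psi_u(\theta+P\Xi)-\theta\|_R^2 .$$
Truncation only reduces the error. The block thus contributes at most $h^{2\beta+d}\sup_Bp$ times this bound to $\|\tilde f_t-f\|^2$.

The terms in $\Omega$ are negligible by Step 3. The terms in $\delta$ cost at most $C_R\epsilon^{-1}\delta^{2\beta}\Delta_T$ in total. Choose $\delta$ so that this is at most $\epsilon\Delta_T$.

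In the orthonormal basis of normalized cell indicators, $\Xi$ has a fixed number of independent centered coordinates. Each has variance
$$\delta^dh^{-2\beta}\tilde v/k=\tilde v/(uTh^{2\beta+d}).$$
Hence $\mathbb EM_B=O(1)$ on $\mathcal E$, and the contribution from $\mathcal E\setminus\mathcal E'$ is negligible.

On $\mathcal E'$ the variance is $\{1+o(1)\}/u$, and the fourth-moment Lyapunov ratio is $O\{1/(\underline\pi k)\}=o(1)$. The functions $y\mapsto\|\psi_u(\theta+Py)-\theta\|_R^2$ are uniformly bounded and uniformly Lipschitz. The central limit theorem therefore gives
$$\mathbb EM_B=1/u+\varrho(u,\theta)+o(1).$$

**Step 5: summation.** Put $p_B=p(x_B)$, and set $M_B=0$ when the block falls back on $\hat f$. The function $\varrho$ is uniformly continuous on the relevant compact set. By (S.13) and (S.9), on $\mathcal E'$,
$$\frac1T\sum_{t=4n}^T\mathbb E(M_B\mid\mathcal F_{2n-1})\le\frac1{p_B}\int_{\epsilon p_B}^{p_B}\Big\{\frac1u+\varrho(u,\theta)\Big\}du+o(1)\le\frac{2(1+\epsilon)^4\kappa R^d(L^2p_B)^\alpha}{p_B}+o(1).$$
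Multiply by $Th^{2\beta+d}\sup_Bp$ and sum over the $(Rh)^{-d}$ blocks. The resulting Riemann sum is at most
$$\Big\{2(1+\epsilon)^4\kappa L^{2\alpha}\int p^\alpha+o(1)\Big\}Th^{2\beta}.$$
By (S.10), $Th^{2\beta}/(q_0q_1)\sim\Delta_T$. Using (S.12) and collecting all terms gives
$$\mathbb E\mathcal R_T\le\Big\{2(1+\epsilon)^6\kappa L^{2\alpha}\int p^\alpha+C\epsilon^\alpha+o(1)\Big\}\Delta_T.$$
This is the claimed upper bound, since $\kappa L^{2\alpha}\int p^\alpha\asymp1$.

### S.4.2 Lower bound

**Step 1: the prior.** Use the setup of Section S.2.4. By (S.8), we can fix $R$ such that each $\lambda\in\Gamma$ admits a finitely supported prior $\Pi_\lambda$ on $\mathcal H_R^\circ$ with
$$I(F;\sqrt\lambda F+\xi)\ge(1-\epsilon)\kappa R^d\lambda^\alpha.$$
Put $h=\{v/(L^2T)\}^{1/(2\beta+d)}$, and place $\lfloor1/(Rh)\rfloor^d$ disjoint blocks $B=x_B+hQ_R$ in the unit cube. Round $p(x_B)$ down to $\lambda_B\in\Gamma$, and draw independent $F_B\sim\Pi_{\lambda_B}$.

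Define $f(x_B+hy)=Lh^\beta F_B(y)$ on the blocks and $f=0$ elsewhere. By the gluing property, $f$ satisfies Condition 2 for large $T$. By (S.2), $Th^d\to\infty$ and $e_t\le\delta_T\sigma_1^2$ for a deterministic sequence $\delta_T\to0$.

**Step 2: regret bounds information.** For $\pi\in(0,1)$, put
$$x=|\pi-\pi^*|/\underline\pi,\qquad\mathcal J(\pi)=\pi/\sigma_1^2+(1-\pi)/\sigma_0^2.$$
The ratios $\pi/\pi^*$ and $(1-\pi)/(1-\pi^*)$ lie in $[1-x,1+x]$, and at most one of them exceeds 1. The number $v\mathcal J(\pi)$ is their average with weights $1-\pi^*$ and $\pi^*$. Hence
$$|v\mathcal J(\pi)-1|\le x,\qquad\pi(1-\pi)\le(1+x)v/\sigma^2.\tag{S.14}$$
It follows that
$$\sigma^2\mathcal J(\pi)\pi(1-\pi)\le(1+x)^2\le(1+\delta_T)(1+x^2/\delta_T).$$
Since $\sigma_1x=\sigma|\pi-\pi^*|$, every $0\le e\le\delta_T\sigma_1^2$ satisfies
$$\sigma^2\mathcal J(\pi)\,e\le(1+\delta_T)\,\frac{e+\sigma^2(\pi-\pi^*)^2}{\pi(1-\pi)}.$$
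Combining this with (S.6) and (S.7), we obtain for every design
$$\bar{\mathcal R}\ge\frac{2\sigma^2}{1+\delta_T}I(f;\mathcal F_T)\ge\frac{2\sigma^2}{1+\delta_T}\sum_BI(F_B;\mathcal F_T).\tag{S.15}$$
The last inequality uses independence of the $F_B$.

**Step 3: most blocks receive the Neyman allocation.** Passing to a subsequence, we may assume $\bar{\mathcal R}=O(\Delta_T)$, since otherwise there is nothing to prove. Let $x_t=|\pi_t-\pi^*|/\underline\pi$. By (S.6) and (S.14),
$$\frac1T\sum_t\mathbb E\frac{x_t^2}{1+x_t}\le\frac{v\bar{\mathcal R}}{T\sigma^2\sigma_1^2}=O(h^{2\beta}/\sigma_1^2)\to0.$$
Convexity gives $\bar x:=T^{-1}\sum_t\mathbb Ex_t\to0$. Call a block *regular* if
$$T^{-1}\sum_t\mathbb E[x_t1\{X_t\in B\}]\le\sqrt{\bar x}\,(Rh)^d.$$
The other blocks have total volume at most $\sqrt{\bar x}$.

**Step 4: information in a regular block.** We claim that, uniformly over regular blocks,
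$$I(F_B;\mathcal F_T)\ge(1-\epsilon)\kappa R^d\lambda_B^\alpha-o(1).\tag{S.16}$$
By compactness, it suffices to consider a sequence of regular blocks with $\lambda_B=\lambda$ fixed and $p(x_B)\to p_0\ge\lambda$.

Let the vector $\varphi$ list an orthonormal basis of the span of the support of $\Pi_\lambda$, extended by zero outside $Q_R$. Its entries are bounded. Write $F_B=\theta^\top\varphi$ and $\varphi_t=\varphi\{(X_t-x_B)/h\}$. Consider the $\mathcal F_T$-measurable statistic
$$V_T=Lh^\beta\sum_t\sigma_{Z_t}^{-2}\varphi_t\{Y_t-\gamma_{Z_t}S_t(Z_t)\}=A_T\theta+M_T,$$
where
$$A_T=\frac v{Th^d}\sum_t\sigma_{Z_t}^{-2}\varphi_t\varphi_t^\top,\qquad M_T=Lh^\beta\sum_t\sigma_{Z_t}^{-2}\varphi_t\,\varepsilon_t(Z_t).$$

We show that $A_T\to p_0\,\mathrm{Id}$ in probability. Chebyshev's inequality gives this limit for $(Th^d)^{-1}\sum_t\varphi_t\varphi_t^\top$. Inserting the weights $v\mathcal J(\pi_t)$ changes that sum by $O(\sqrt{\bar x})$ in expected norm, by (S.14) and regularity. The difference between the weighted sum and $A_T$ is a sum of martingale differences. Each summand of $A_T$ has norm $O(h^{2\beta}/\sigma_1^2)=o(1)$, so this difference has second moment at most $o(1)\,\mathbb E\,\mathrm{tr}A_T=o(1)$.

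The convergence persists conditionally on each value of $\theta$, because each value has fixed positive probability. Under that conditioning, $M_T$ is a martingale with conditionally Gaussian increments. Their conditional covariances are uniformly $o(1)$ and sum to $A_T$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives
$$(\theta,V_T)\Rightarrow(\theta,\ p_0\theta+\sqrt{p_0}\,\xi).$$

Mutual information is lower semicontinuous under weak convergence of joint laws (Posner, 1975). In a Gaussian channel it is also nondecreasing in the signal-to-noise ratio. Since $I(F_B;\mathcal F_T)\ge I(\theta;V_T)$ and $p_0\ge\lambda$, this proves (S.16).

**Step 5: conclusion.** Insert (S.16) into (S.15), and use $\lambda_B\ge p(x_B)/(1+\epsilon)$. The regular blocks fill all but $o(1)$ of the cube, so
$$\bar{\mathcal R}\ge\Big\{\frac{1-\epsilon}{1+\epsilon}-o(1)\Big\}\,2\kappa\,\sigma^2h^{-d}\int p^\alpha,\qquad h^{-d}=\Big(\frac{L^2T}{\sigma_0\sigma_1}\Big)^\alpha .$$
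Letting $\epsilon\downarrow0$ in the upper and lower bounds proves (5). $\square$
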